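\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assum}{\textbf{A}\hspace{-2pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\A}[1]{\textbf{A}\ref{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\bP}{\bar{\mathrm{P}}}
\newcommand{\QQ}{\mathrm{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\dC}{\mathbf{d}_{\mathrm{C}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\softp}{sp}
\DeclareMathOperator{\dist}{dist}

\title{On Gaussian approximation for entropy-regularized Q-learning\\ when every policy can be evaluated}
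\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Polyak--Ruppert averages of entropy-regularized Q-learning with $d$ linear features, assuming only that off-policy TD(0) is stable for every target policy. For $d\le2$ this yields a Gaussian approximation in convex distance with rate $n^{-1/4}\log n$. For $d\ge3$ it does not even yield consistency, and the regularization itself can be the cause. For every discount factor we construct an MDP with 24 states, two actions and three features on which TD(0) converges for every policy, unregularized Q-learning converges, and the projected soft Bellman equation has a unique solution. At every positive temperature, with high probability for small steps, the regularized iterates approach a limit cycle and their average converges to a point that reverses the ranking of two actions. Finally, we show that a gradient-corrected recursion recovers the same rate and the same covariance in every dimension, whenever the projected equation is well posed.
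\end{abstract}

\section{Introduction}
Q-learning \cite{watkins} estimates optimal action values from the trajectory of a behavior policy. Its entropy-regularized, or soft, version \cite{haarnoja} replaces the maximum over actions by a log-sum-exp. This makes the update smooth and suits statistical inference based on Polyak--Ruppert averaging \cite{ruppert,polyak}.

Rubtsov, Singh, Moulines, Naumov and Samsonov \cite{source} proved that averaged soft Q-learning with linear features is within $\tilde O(n^{-1/4})$ of its Gaussian limit in convex distance. They assume that the feature covariance of the behavior policy dominates $\gamma^2$ times that of every softmax policy. Some assumption is needed, since linear Q-learning can diverge \cite{baird}. Domination is a strong one: in a tabular problem with $A$ actions it forces $\gamma^2<1/A$.

The smoothness exploited in \cite{source} suggests a much weaker candidate. At every parameter $\theta$, the Jacobian of the mean update is the drift matrix of off-policy TD(0) for the softmax policy of $\theta$. Domination makes this matrix Hurwitz, and the Hurwitz property is all that the linearization needs. Moreover, the classical divergence examples \cite{baird,tvr} already fail to evaluate a single policy. We therefore ask:
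\begin{quote}\itshape
If TD(0) can evaluate every policy from the given data and features, must averaged soft Q-learning be asymptotically Gaussian around the solution of the projected Bellman equation?
\end{quote}
\textbf{The main contribution} of this paper is the answer: yes for $d\le2$ features, and no for every $d\ge3$.
\begin{itemize}
\item For $d\le2$, the rate $n^{-1/4}\log n$ holds from any initial point (Theorem~\ref{thm:plane}).
\item For $d\ge3$, the average can converge to a wrong limit, even when the optimal soft action-value function lies in the span of the features. Unregularized Q-learning converges on the same data, so the failure is created by the entropy term, however small the temperature (Theorem~\ref{thm:cycle}).
\item For every $d$, a gradient correction restores the rate and the covariance of \cite{source}. It needs only invertibility of the TD matrices, which is equivalent to well-posedness of the projected equation (Theorem~\ref{thm:repair}).
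\end{itemize}

\subsection{Related works}
Covariance domination goes back to \cite{melo}, see also \cite{chen}. Lim and Lee \cite{limlee} prove convergence under diagonal dominance, and in \cite{leelim} they treat linear Q-learning as a switched system. They point out that stability of individual matrices does not provide the common norm that a contraction argument needs \cite[Remark~3.11]{limlee}. Mehta and Meyn \cite{mehta} give examples in which the projected equation has no solution or several. In our example the solution is unique and locally stable for every reward.

Our question is a Bellman version of the problem of Markus and Yamabe \cite{my}: does an everywhere Hurwitz Jacobian force global convergence? This is true in the plane \cite{fessler,glutsyuk,gutierrez}, a theorem that we use, and false in $\R^3$ \cite{cima}. Casta\~neda and Rebollo-Perdomo \cite{castaneda} recently found polynomial counterexamples in $\R^3$ with periodic orbits. These do not settle our question. A Bellman field is globally Lipschitz and is built from log-sum-exp terms. We also need a whole polytope of matrices containing its Jacobians to be Hurwitz, and its zero-temperature limit to be globally stable.

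Asymptotic normality of stochastic approximation under stability of the mean flow is proved in \cite{borkar}. Rates under Markovian noise are obtained in \cite{wu,zhangxie,cai}, and for tabular Q-learning in \cite{tabular,liu}. Our correction is of the GTD and Greedy-GQ type \cite{gtd,greedygq}. The finite-time bounds of \cite{wang} for Greedy-GQ concern stationary points of its objective. Zap Q-learning \cite{zap} also exploits invertibility of the Jacobian, through a matrix gain.

\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms. A matrix is \emph{stable} if all its eigenvalues have positive real part. The convex distance $\dC(X,Y)$ is the supremum of $|\Pb(X\in K)-\Pb(Y\in K)|$ over convex Borel sets $K$, and $Z$ is a standard Gaussian vector. Positive constants $C,c$ may change from line to line. Unless stated otherwise they may depend on the problem, the step-size parameters and the initial point, but never on $n$ or on time indices.

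\section{Main results}
\subsection{Q-learning and policy evaluation}
Consider an MDP $(\mathcal S,\mathcal A,\PP,r,\gamma)$ with $\gamma\in(0,1)$ and features $\phi:\mathcal S\times\mathcal A\to\R^d$. A fixed behavior policy $\pi_b$ generates the chain $z_t=(s_t,a_t,s_{t+1})$ on $\cZ=\mathcal S\times\mathcal A\times\mathcal S$, with kernel $\bP$.

\begin{assum}\label{a:finite}
The sets $\mathcal S$ and $\mathcal A$ are finite, $r$ is a deterministic real function of $(s,a)$, and $\|\phi(s,a)\|\le1$.
\end{assum}
\begin{assum}\label{a:mix}
The chain is stationary with marginal $\mu$. For some integer $\tmix$ and all $z,t$, the total variation distance between $\bP^t(\cdot\mid z)$ and $\mu$ is at most $4^{-\lfloor t/\tmix\rfloor}$.
\end{assum}
\begin{assum}\label{a:steps}
The steps are $\alpha_t=c_0(t+k_0)^{-\omega}$ with $c_0>0$, an integer $k_0\ge1$ and $\omega\in(1/2,1)$.
\end{assum}

For $\lambda>0$ put
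\[
Q_\theta(s,a)=\phi(s,a)^\top\theta,\qquad
V^\lambda_\theta(s)=\lambda\log\sum_a e^{Q_\theta(s,a)/\lambda},\qquad
\pi^\lambda_\theta(a\mid s)=e^{(Q_\theta(s,a)-V^\lambda_\theta(s))/\lambda}.
\]
Soft Q-learning is the recursion
\begin{equation}\label{eq:ql}
\theta_{t+1}=\theta_t+\alpha_tF(\theta_t,z_t),\qquad
F(\theta,z)=\phi(s,a)\big(r(s,a)+\gamma V^\lambda_\theta(s')-Q_\theta(s,a)\big),
\end{equation}
and its average is $\bar\theta_n=n^{-1}\sum_{t=1}^n\theta_t$. Unregularized Q-learning uses $V^0_\theta(s)=\max_aQ_\theta(s,a)$. With $\bar F(\theta)=\E_\mu F(\theta,z)$, the projected Bellman equation is $\bar F(\theta^\star)=0$. The optimal soft action-value function $Q^\star_\lambda$ is the unique solution of the unprojected equation $Q=r+\gamma\PP[\lambda\log\sum_ae^{Q(\cdot,a)/\lambda}]$.

For a stationary policy $\pi$, let $\phi^\pi(s)=\sum_a\pi(a\mid s)\phi(s,a)$. Off-policy TD(0) for $\pi$ is \eqref{eq:ql} with $\phi^\pi(s')^\top\theta$ in place of $V^\lambda_\theta(s')$. Its mean update is $\E_\mu[\phi r]-G_\pi\theta$, where
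\[
G_\pi=\E_\mu\big[\phi(s,a)(\phi(s,a)-\gamma\phi^\pi(s'))^\top\big],\qquad\|G_\pi\|\le2 .
\]
Differentiating \eqref{eq:ql} gives the link between control and evaluation:
\begin{equation}\label{eq:jac}
\nabla F(\theta,z)=-\phi(s,a)\big(\phi(s,a)-\gamma\phi^{\pi^\lambda_\theta}(s')\big)^\top,\qquad
\nabla\bar F(\theta)=-G_{\pi^\lambda_\theta}.
\end{equation}
Thus $F$ is smooth and $2$-Lipschitz in $\theta$. Its Jacobian is also Lipschitz, because the softmax map is. Let $\cG$ be the closure of $\{G_{\pi^\lambda_\theta}:\theta\in\R^d\}$. This compact set consists of matrices $G_\pi$ and depends on neither $r$ nor $\lambda$.

\begin{assum}\label{a:stable}
Every matrix in $\cG$ is stable.
\end{assum}
\begin{assum}\label{a:inv}
Every matrix in $\cG$ is invertible.
\end{assum}

The domination condition of \cite{source} gives $G+G^\top\succeq\kappa I$ on $\cG$ for some $\kappa>0$. It therefore implies \A{a:stable}, which implies \A{a:inv}. The last assumption has an exact meaning.

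\begin{lemma}\label{lem:posed}
Assumption \A{a:inv} holds if and only if $\bar F$ is a bijection of $\R^d$ with a Lipschitz inverse.
\end{lemma}
\begin{proof}
Under \A{a:inv}, compactness gives $\sigma>0$ with $\|G^{-1}\|\le1/\sigma$ on $\cG$. By Hadamard's theorem \cite{ortega}, a $C^1$ map of $\R^d$ with uniformly bounded inverse Jacobian is a diffeomorphism. Its inverse is then $1/\sigma$-Lipschitz. Conversely, differentiating $\|\bar F(\theta+\tau v)-\bar F(\theta)\|\ge\sigma\tau\|v\|$ at $\tau=0$ gives $\|Gv\|\ge\sigma\|v\|$ on $\cG$.
\end{proof}

The reward enters $\bar F$ only through the translation $\E_\mu[\phi r]$. So, when $\E_\mu[\phi\phi^\top]\succ0$, \A{a:inv} says precisely that $\theta^\star$ exists and is unique for every reward and depends on it in a Lipschitz way. Under \A{a:inv} let $\beps(z)=F(\theta^\star,z)$ and
\begin{equation}\label{eq:cov}
g^{\beps}=\sum_{k\ge0}\bP^k\beps,\qquad
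\beps^{(0)}_t=g^{\beps}(z_t)-\bP g^{\beps}(z_{t-1}),\qquad
\Sigma_{\beps}=\E\big[\beps^{(0)}_t(\beps^{(0)}_t)^\top\big].
\end{equation}
Here the stationary chain is extended to negative times. The limiting covariance of \cite{source} is $\Sigma_\infty=G_\star^{-1}\Sigma_{\beps}G_\star^{-\top}$, where $G_\star=-\nabla\bar F(\theta^\star)$.

\subsection{Gaussian approximation with two features}
Without domination, the mean update need not decrease $\|\theta-\theta^\star\|^2$, so the moment recursion of \cite{source} is unavailable. We use the following general statement instead. Let $H:\R^m\times\cZ\to\R^m$ satisfy $\|H(x,z)\|\le L(1+\|x\|)$, and consider one of two schemes.
\begin{enumerate}
\item[(a)] $H(\cdot,z)$ is $L$-Lipschitz, $X_0$ is deterministic, and $X_{t+1}=X_t+\alpha_tH(X_t,z_t)$.
\item[(b)] $H(\cdot,z)$ is $L(1+\rho)$-Lipschitz on each ball $\{\|x\|\le\rho\}$, and $X_0=0$. The update is as in (a), but $X_{t+1}$ is reset to $0$ if its norm exceeds $R_{t+1}$, where $R_t=R\log(t+2)$ and $R>0$.
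\end{enumerate}
Let $\varphi_\tau$ be the flow of $h=\E_\mu H(\cdot,z)$. We require a point $x^\star$ and a globally Lipschitz function $U$ with
\begin{equation}\label{eq:lyap}
U(x^\star)=0,\qquad U(x)\ge\|x-x^\star\|,\qquad U(\varphi_\tau x)\le e^{-c\tau}U(x)\quad\text{for all }x\text{ and }\tau\ge0 .
\end{equation}
In case (a) such a function exists whenever the flow is globally exponentially stable, that is,
\begin{equation}\label{eq:ges}
\|\varphi_\tau x-x^\star\|\le Ce^{-2c\tau}\|x-x^\star\|\quad\text{for all }x\text{ and }\tau\ge0 .
\end{equation}
Indeed, take $U(x)=\sup_{\tau\ge0}e^{c\tau}\|\varphi_\tau x-x^\star\|$. The supremum may be restricted to $\tau\le c^{-1}\log C$, so $U$ is Lipschitz.

\begin{proposition}\label{prop:general}
Assume \A{a:finite}--\A{a:steps}, \eqref{eq:lyap}, and either (a) or (b). Then $X_t\to x^\star$ almost surely. Suppose also that $H(\cdot,z)$ is $C^2$. Then $J=-\nabla h(x^\star)$ is stable. Define $\Sigma_{\beps}$ by \eqref{eq:cov} with $\beps=H(x^\star,\cdot)$. For any matrix $B$ such that $\Sigma_B=BJ^{-1}\Sigma_{\beps}J^{-\top}B^\top\succ0$, and all $n\ge2$,
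\[
\dC\big(\sqrt n\,B(\bar X_n-x^\star),\Sigma_B^{1/2}Z\big)\le C\big(n^{1/2-\omega}+n^{\omega-1}\big)\log n .
\]
\end{proposition}

The proof is given in Appendices~\ref{app:remainder} and~\ref{app:gauss}. The iterates are left uncontrolled for $O(\log^2n)$ steps. Because $\omega>1/2$, they grow only to $n^{o(1)}$ in that time. This is why the steps need not be small and need not depend on $n$.

\begin{theorem}\label{thm:plane}
Assume \A{a:finite}--\A{a:stable} and $d\le2$. For every $\lambda>0$ and every $\theta_0$, the iterates \eqref{eq:ql} converge to $\theta^\star$ almost surely. If $\Sigma_{\beps}\succ0$, then for all $n\ge2$,
\begin{equation}\label{eq:rate}
\dC\big(\sqrt n(\bar\theta_n-\theta^\star),\Sigma_\infty^{1/2}Z\big)\le C\big(n^{1/2-\omega}+n^{\omega-1}\big)\log n .
\end{equation}
For $\omega=3/4$ the bound is $Cn^{-1/4}\log n$.
\end{theorem}

\paragraph{Proof sketch.} The planar Markus--Yamabe theorem shows that $\theta^\star$ attracts every trajectory of $\bar F$. Far from the origin, $\bar F$ is a bounded perturbation of a homogeneous piecewise linear field, whose stability follows from a computation in polar coordinates. Together these facts give \eqref{eq:ges}. The details are in Appendix~\ref{app:plane}.

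\paragraph{Discussion.} Assumption \A{a:stable} is close to necessary. Each $\theta$ solves the projected equation for the reward $Q_\theta-\gamma\PP V^\lambda_\theta$. Hence, if the mean flow is exponentially stable for all rewards with a common exponent, \A{a:stable} must hold.

Theorem~\ref{thm:plane} also covers problems with no common contracting norm. Put $\softp(y)=\log(1+e^y)$. By Lemma~\ref{lem:realize} below, the field $(\softp(x_2)-x_1/8,\,-\softp(x_1)-x_2/8)$ comes from an MDP. Up to a positive factor, $-\cG$ then consists of the Hurwitz matrices $\left(\begin{smallmatrix}-1/8&p_1\\-p_2&-1/8\end{smallmatrix}\right)$ with $p\in[0,1]^2$. Running $p=(1,0)$ and $p=(0,1)$ for four time units each gives a transition matrix with trace $-14/e<-2$, which is expanding.

\subsection{A false limit with three features}

\begin{theorem}\label{thm:cycle}
Let $\gamma\in(0,1)$, $d\ge3$ and $K>0$. There exist a transition kernel with $18+2d$ states and actions $\{0,1\}$, a behavior policy with full support, and $d$ features, satisfying \A{a:finite}--\A{a:mix}, such that the following holds for all steps as in \A{a:steps}.
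\begin{enumerate}
\item[(i)] $G_\pi$ is stable for every stationary policy $\pi$. For every reward and every $\lambda\ge0$, the projected Bellman equation has a unique solution.
\item[(ii)] For every reward and every initial point, TD(0) for any policy and unregularized Q-learning converge almost surely to their fixed points.
\item[(iii)] Let $\lambda>0$ and $\E_\mu[\phi r]=0$. The flow of $\bar F$ has an attracting periodic orbit $\cO$, with time average $\theta^\dagger$. Soft Q-learning started at $\theta_0=0$ satisfies
\[
\Pb\big(\dist(\theta_n,\cO)\to0\ \text{ and }\ \bar\theta_n\to\theta^\dagger\big)\ge1-Ce^{-c\sqrt{k_0}},
\]
where $C,c$ do not depend on $k_0$. At some state $s$,
\begin{equation}\label{eq:flip}
Q_{\theta^\star}(s,1)-Q_{\theta^\star}(s,0)\ge K\lambda,\qquad Q_{\theta^\dagger}(s,1)-Q_{\theta^\dagger}(s,0)<0 .
\end{equation}
\item[(iv)] The rewards in (iii) include $r=0$ and, for each $\lambda>0$, a reward for which $Q^\star_\lambda=Q_{\theta^\star}$.
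\end{enumerate}
\end{theorem}

The construction rests on the fact that softplus vector fields are Bellman fields, at any discount factor.

\begin{lemma}\label{lem:realize}
Let $\gamma\in(0,1)$, $m\ge1$, $D\succ0$, and
\[
\Psi(x)=b-Dx+\sum_{k=1}^mu_k\softp(c_k^\top x),\qquad b,u_k,c_k\in\R^d .
\]
There exist a two-action transition kernel with $2m+2d+2$ states, among them $y_1,\dots,y_m$, a behavior policy with full support, features, and $\nu,\ell>0$, such that \A{a:finite}--\A{a:mix} hold and, for all $r$, $\lambda>0$ and $\pi$,
\begin{equation}\label{eq:realize}
\bar F(\theta)=\E_\mu[\phi r]+\frac{\nu\lambda}{\ell}\,\Psi\Big(\frac{\ell\theta}{\lambda}\Big),\qquad
G_\pi=\nu\Big(D-\sum_{k=1}^m\pi(1\mid y_k)\,u_kc_k^\top\Big).
\end{equation}
Moreover, $Q_\theta(y_k,1)-Q_\theta(y_k,0)=\ell c_k^\top\theta$.
\end{lemma}

\paragraph{Proof sketch of Theorem~\ref{thm:cycle}.} We apply Lemma~\ref{lem:realize} to
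\begin{equation}\label{eq:field}
\Psi(x)=\begin{pmatrix}
-\epsilon\delta(x_1+\rho_0)+x_2\\
-(x_1+\rho_0)-\epsilon\delta x_2+\epsilon f(x_3)\\
\beta-f(x_2)-Mx_3\end{pmatrix},
\qquad f(y)=\tfrac12\softp(2y)-\softp(-y),
\end{equation}
with $\epsilon,\delta,M,\rho_0>0$. All the matrices $G_\pi$ then share a tridiagonal sign pattern that is stable whatever the size of its entries, as in the theory of qualitative stability \cite{quirk}. Since $\lambda f(y/\lambda)\to y$ as $\lambda\to0$, the unregularized mean update is affine. At positive temperature, $f$ is curved. The oscillation of $(x_1,x_2)$ creates a second harmonic in $x_3$, and the term $f(x_3)$ converts it into a force in phase with $x_2$. This force overcomes the damping at intermediate amplitudes and sustains a cycle. The full proof is in Appendix~\ref{app:cycle}.

\paragraph{Discussion.} Testing on large balls, (iii) gives
\[
\liminf_{n\to\infty}\dC\big(\sqrt n(\bar\theta_n-\theta^\star),Y\big)\ge1-Ce^{-c\sqrt{k_0}}
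\]
for every random vector $Y$. Smaller steps therefore make the failure nearly certain. The iterates stay bounded and their average converges, so monitoring either property will not reveal it. With $r=0$, one MDP with rewards in $[0,1]$ fails at all positive temperatures. With the second reward in (iv) there is no approximation error, and the limit prefers an action whose true soft value is lower by at least $K\lambda$.

\subsection{Gaussian approximation in arbitrary dimension}
The cycle is a defect of the update rule, since the equation itself is well posed. We add an auxiliary vector $w_t\in\R^d$ that tracks $\bar F(\theta_t)$, as in GTD \cite{gtd}. Starting from $\theta_0=w_0=0$, set
\begin{equation}\label{eq:gtd}
\theta_{t+1}=\theta_t-\alpha_t\nabla F(\theta_t,z_t)^\top w_t,\qquad
w_{t+1}=w_t+5\alpha_t\big(F(\theta_t,z_t)-w_t\big).
\end{equation}
The new pair is reset to zero if its norm exceeds $R_{t+1}$, a form of expanding truncation \cite{hfchen}. By \eqref{eq:jac}, one step costs $O(d|\mathcal A|)$ operations, as for \eqref{eq:ql}.

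\begin{theorem}\label{thm:repair}
Assume \A{a:finite}--\A{a:steps} and \A{a:inv}. For every $d$, $\lambda>0$ and $R>0$, the iterates $\theta_t$ of \eqref{eq:gtd} converge to $\theta^\star$ almost surely. If $\Sigma_{\beps}\succ0$, their average satisfies \eqref{eq:rate} with the same matrix $\Sigma_\infty$.
\end{theorem}
\begin{proof}
The recursion is of type (b) in the variable $x=(\theta,w)$. Its mean flow is
\[
\dot\theta=G^\top w,\qquad\dot w=5(\bar F(\theta)-w),\qquad G=G_{\pi^\lambda_\theta}.
\]
Put $u=\bar F(\theta)$, $v=u-w$ and $N=GG^\top$. With $\sigma$ from Lemma~\ref{lem:posed}, we have $\sigma^2I\preceq N\preceq4I$. Since $\dot u=-N(u-v)$ and $\dot v=-N(u-v)-5v$,
\[
\frac12\frac{\mathrm d}{\mathrm d\tau}\big(\|u\|^2+\|v\|^2\big)=-u^\top Nu+v^\top Nv-5\|v\|^2\le-\sigma^2\|u\|^2-\|v\|^2 .
\]
Also $\|\theta-\theta^\star\|\le\|u\|/\sigma$ and $\|w\|\le\|u\|+\|v\|$. Hence the Lipschitz function $U=(2+1/\sigma)(\|u\|^2+\|v\|^2)^{1/2}$ satisfies \eqref{eq:lyap} with $x^\star=(\theta^\star,0)$. At this point
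\[
H(x^\star,z)=\begin{pmatrix}0\\5F(\theta^\star,z)\end{pmatrix},\qquad
J=\begin{pmatrix}0&-G_\star^\top\\5G_\star&5I\end{pmatrix},\qquad
J^{-1}\begin{pmatrix}0\\5y\end{pmatrix}=\begin{pmatrix}G_\star^{-1}y\\0\end{pmatrix}.
\]
For $B=(I\ \ 0)$ we get $\Sigma_B=\Sigma_\infty$, and Proposition~\ref{prop:general} applies.
\end{proof}

\paragraph{Discussion.} Theorem~\ref{thm:repair} restores convergence in the example of Theorem~\ref{thm:cycle}, and the factor $5$ needs no tuning. It also covers all tabular and linear MDPs with $\E_\mu[\phi\phi^\top]\succ0$, at every discount factor. To see this, let $\Phi$ and $\Phi^\pi$ have rows $\phi(s,a)^\top$ and $\phi^\pi(s)^\top$, and suppose $\PP=\Phi W$. Then $G_\pi=\E_\mu[\phi\phi^\top](I-\gamma W\Phi^\pi)$. The nonzero eigenvalues of $W\Phi^\pi$ are those of the stochastic matrix $\Phi^\pi W$, so $G_\pi$ is invertible.

The gain over \cite{source} is in the hypotheses. The exponents in \eqref{eq:rate} are the same, and for uncorrected averages the term $n^{1/2-\omega}$ is already unavoidable in scalar linear recursions \cite{cai}. Unlike \cite{source}, we do not track how the constants depend on the problem.

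\section{Conclusion}
Stability of policy evaluation guarantees Gaussian approximation for soft Q-learning with one or two features, and in no higher dimension. From three features on, entropy regularization can turn a convergent algorithm into one whose average settles at a wrong value. A gradient correction removes this obstruction for every well-posed projected equation. Explicit dependence of its bound on $d$, $\sigma$ and $\lambda$ remains to be determined.

\begin{thebibliography}{99}\small
\bibitem{baird} L.~Baird. Residual algorithms: reinforcement learning with function approximation. \emph{ICML}, 1995.
\bibitem{ball} K.~Ball. The reverse isoperimetric problem for Gaussian measure. \emph{Discrete Comput. Geom.} 10, 1993.
\bibitem{benaim} M.~Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1999.
\bibitem{bentkus} V.~Bentkus. A Lyapunov-type bound in $\R^d$. \emph{Theory Probab. Appl.} 49, 2005.
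\bibitem{borkar} V.~Borkar, S.~Chen, A.~Devraj, I.~Kontoyiannis, S.~Meyn. The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. \emph{Ann. Appl. Probab.} 35, 2025.
\bibitem{borkarmeyn} V.~Borkar, S.~Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. \emph{SIAM J. Control Optim.} 38, 2000.
\bibitem{cai} Z.-J.~Cai, Y.-J.~Qin, Z.-S.~Zhang. Berry--Esseen bounds for stochastic approximation with Markovian noise. arXiv:2610.35538, 2026.
\bibitem{castaneda} \'A.~Casta\~neda, S.~Rebollo-Perdomo. A family of Hurwitz polynomial vector fields in $\R^3$ having non-constant periodic orbits. arXiv:2610.09176, 2026.
\bibitem{hfchen} H.-F.~Chen. \emph{Stochastic Approximation and Its Applications}. Kluwer, 2002.
\bibitem{chen} Z.~Chen, S.~Zhang, T.~Doan, J.-P.~Clarke, S.~T.~Maguluri. Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning. \emph{Automatica} 146, 2022.
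\bibitem{cima} A.~Cima, A.~van den Essen, A.~Gasull, E.~Hubbers, F.~Ma\~nosas. A polynomial counterexample to the Markus--Yamabe conjecture. \emph{Adv. Math.} 131, 1997.
\bibitem{zap} A.~Devraj, S.~Meyn. Zap Q-learning. \emph{NeurIPS}, 2017.
\bibitem{fessler} R.~Fe{\ss}ler. A proof of the two-dimensional Markus--Yamabe stability conjecture and a generalization. \emph{Ann. Polon. Math.} 62, 1995.
\bibitem{glutsyuk} A.~Glutsyuk. Asymptotic stability of linearizations of a planar vector field with a singular point implies global stability. \emph{Funct. Anal. Appl.} 29, 1995.
\bibitem{gutierrez} C.~Guti\'errez. A solution to the bidimensional global asymptotic stability conjecture. \emph{Ann. Inst. H. Poincar\'e C} 12, 1995.
\bibitem{haarnoja} T.~Haarnoja, H.~Tang, P.~Abbeel, S.~Levine. Reinforcement learning with deep energy-based policies. \emph{ICML}, 2017.
\bibitem{leelim} D.~Lee, H.-D.~Lim. A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021, 2026.
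\bibitem{limlee} H.-D.~Lim, D.~Lee. Understanding the theoretical properties of projected Bellman equation, linear Q-learning, and approximate value iteration. arXiv:2504.10865, 2025.
\bibitem{liu} X.~Liu. Sharp Gaussian approximation for Q-learning. arXiv:2611.19850, 2026.
\bibitem{greedygq} H.~Maei, C.~Szepesv\'ari, S.~Bhatnagar, R.~Sutton. Toward off-policy learning control with function approximation. \emph{ICML}, 2010.
\bibitem{my} L.~Markus, H.~Yamabe. Global stability criteria for differential systems. \emph{Osaka Math. J.} 12, 1960.
\bibitem{mehta} P.~Mehta, S.~Meyn. Optimistic training and convergence of Q-learning. arXiv:2602.06146, 2026.
\bibitem{melo} F.~Melo, S.~Meyn, M.~I.~Ribeiro. An analysis of reinforcement learning with function approximation. \emph{ICML}, 2008.
\bibitem{ortega} J.~Ortega, W.~Rheinboldt. \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.
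\bibitem{polyak} B.~Polyak, A.~Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 1992.
\bibitem{quirk} J.~Quirk, R.~Ruppert. Qualitative economics and the stability of equilibrium. \emph{Rev. Econ. Stud.} 32, 1965.
\bibitem{tabular} A.~Rubtsov, S.~Samsonov, V.~Ulyanov, A.~Naumov. Gaussian approximation for asynchronous Q-learning. arXiv:2604.07323, 2026.
\bibitem{source} A.~Rubtsov, R.~Singh, E.~Moulines, A.~Naumov, S.~Samsonov. On Gaussian approximation for entropy-regularized Q-learning with function approximation. arXiv:2605.17678, 2026.
\bibitem{ruppert} D.~Ruppert. Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University, 1988.
\bibitem{gtd} R.~Sutton, C.~Szepesv\'ari, H.~Maei. A convergent $O(n)$ algorithm for off-policy temporal-difference learning with linear function approximation. \emph{NeurIPS}, 2008.
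\bibitem{tvr} J.~Tsitsiklis, B.~Van Roy. Feature-based methods for large scale dynamic programming. \emph{Mach. Learn.} 22, 1996.
\bibitem{wang} Y.~Wang, Y.~Zhou, S.~Zou. Finite-time error bounds for Greedy-GQ. arXiv:2209.02555, 2022.
\bibitem{watkins} C.~Watkins, P.~Dayan. Q-learning. \emph{Mach. Learn.} 8, 1992.
\bibitem{wu} W.~Wu, Y.~Wei, A.~Rinaldo. Uncertainty quantification for Markov chains with application to temporal difference learning. arXiv:2502.13822, 2025.
\bibitem{zhangxie} Y.~Zhang, Q.~Xie. Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480, 2026.
\end{thebibliography}

\appendix

\section{Notations}
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Notation}&\textbf{Meaning}\\
\midrule
$G_\pi$, $\cG$&TD matrix of $\pi$, and the closure of the set of softmax TD matrices\\
$\varphi_\tau$&Flow of the mean update\\
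$\tau_t=\sum_{j<t}\alpha_j$&Flow time elapsed after $t$ steps\\
$\Delta_t=X_t-x^\star$&Error of the general recursion\\
$\Gamma_{j:t}=\prod_{l=j}^t(I-\alpha_lJ)$&Linearized transition matrix, equal to $I$ if $j>t$\\
$\QQ_j=\alpha_j\sum_{t=j}^{n-1}\Gamma_{j+1:t}$&Weight of the $j$-th noise term in the average\\
$t_i$, $\bar\alpha_i$, $\chi_i$, $\Omega(N,\eta)$&Block quantities of Appendix~\ref{app:blocks}\\
$\langle g\rangle$&Mean of a $2\pi$-periodic function $g$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:plane}}\label{app:plane}
By Proposition~\ref{prop:general}(a) it suffices to prove \eqref{eq:ges} for $\bar F$. For $d=1$ this follows from $\bar F'\le-c$. Let $d=2$. We use the theorem of \cite{fessler,glutsyuk,gutierrez}: \emph{if a $C^1$ vector field on $\R^2$ has a zero, and at every point the eigenvalues of its Jacobian have negative real parts, then every trajectory converges to that zero.} By \eqref{eq:jac} and Lemma~\ref{lem:posed}, it applies to $\bar F$.

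\paragraph{The field at infinity.} As in \cite{borkarmeyn}, consider the positively homogeneous Lipschitz field
\[
h_\infty(\theta)=\E_\mu\big[\phi(s,a)(\gamma V^0_\theta(s')-Q_\theta(s,a))\big],\qquad
\sup_\theta\|\bar F(\theta)-h_\infty(\theta)\|\le\max|r|+\lambda\log|\mathcal A| .
\]
As $k\to\infty$, the policy $\pi^\lambda_{k\theta}$ tends to the uniform law on the maximizers of $Q_\theta$. So $G_{\pi^\lambda_{k\theta}}$ has a limit $G(\theta)\in\cG$, and $h_\infty(\theta)=-G(\theta)\theta$. Outside finitely many lines through $0$, the matrix $G(\theta)$ is locally constant, and there $\operatorname{div}h_\infty=-\operatorname{tr}G(\theta)<0$.

In polar coordinates the flow of $h_\infty$ reads $\dot\rho=\rho\,p(\vartheta)$, $\dot\vartheta=q(\vartheta)$, with $p,q$ Lipschitz and periodic. The divergence equals $2p+q'$ almost everywhere.

If $q$ has a zero, then $\vartheta(\tau)$ converges to a zero $\vartheta_0$ of $q$. The direction $\vartheta_0$ is an eigenvector of a matrix in $\cG$ with eigenvalue $-p(\vartheta_0)$. Thus $p(\vartheta_0)<0$ and $\rho(\tau)\to0$. If $q$ has no zero, then each full turn changes $\log\rho$ by
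\[
\int_0^{2\pi}\frac{p}{|q|}\,\mathrm d\vartheta=\frac12\int_0^{2\pi}\frac{2p+q'}{|q|}\,\mathrm d\vartheta<0 .
\]
In both cases every trajectory of $h_\infty$ tends to $0$.

\paragraph{A uniform halving time.} We claim that there is $T$ such that every $\theta$ admits $\tau\in[1,T]$ with
\begin{equation}\label{eq:half}
\|\varphi_\tau\theta-\theta^\star\|\le\tfrac12\|\theta-\theta^\star\| .
\end{equation}
Near $\theta^\star$, choose $\tau\ge1$ with $\|\nabla\varphi_\tau(\theta^\star)\|=\|e^{-\tau G_\star}\|\le1/4$.

For large $\|\theta\|$, use homogeneity and compactness of the unit circle. They give $T_1$ such that the flow of $h_\infty$ shrinks the norm of any point by a factor of four at some time in $[1,T_1]$. By Gr\"onwall's inequality, the flows of $\bar F$ and $h_\infty$ differ on $[0,T_1]$ by at most a constant independent of $\theta$. This gives \eqref{eq:half} outside a large ball.

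The remaining points lie in a compact annulus around $\theta^\star$. Each is attracted to $\theta^\star$, so \eqref{eq:half} holds strictly at some time $\tau\ge1$, and hence on a neighborhood. A finite cover proves the claim. Iterating \eqref{eq:half}, and using $\|\varphi_\tau\theta-\theta^\star\|\le e^{2\tau}\|\theta-\theta^\star\|$ between halving times, gives \eqref{eq:ges}.\qed

\section{Proof of Theorem~\ref{thm:cycle}}\label{app:cycle}

\paragraph{Proof of Lemma~\ref{lem:realize}.} The states are a hub $o$, pairs $y_k',y_k$ for $k\le m$, and $o_0,o_{\pm1},\dots,o_{\pm d}$. Transitions do not depend on the action. From $o$, the chain moves to $o_0$ with probability $N/(N+m+2d)$, and to each $y'_k$ and each $o_{\pm i}$ with probability $1/(N+m+2d)$. From $y'_k$ it moves to $y_k$. From all other states it returns to $o$.

This finite chain is irreducible and has cycles of lengths two and three, so \A{a:mix} holds. The states $y'_k,y_k,o_{\pm i}$ have a common stationary mass $q$, and $o_0$ has mass $Nq$. Let $\pi_b(1\mid s)=p\in(0,1)$ for all $s$, and set
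\begin{gather*}
\phi(o,\cdot)=0,\qquad\phi(o_0,\cdot)=v_0/N,\qquad\phi(o_{\pm i},\cdot)=\pm v_i,\\
\phi(y'_k,\cdot)=\frac{u_k}{\gamma L},\qquad\phi(y_k,0)=0,\qquad\phi(y_k,1)=Lc_k,
\qquad v_0=\frac{b}{\gamma L\log2}-pL\sum_kc_k .
\end{gather*}
Each pair $y'_k,y_k$ is a vector version of the two-state example of \cite{tvr}. We have
\[
q^{-1}\E_\mu[\phi\phi^\top]=\frac1{\gamma^2L^2}\sum_ku_ku_k^\top+pL^2\sum_kc_kc_k^\top+\frac{v_0v_0^\top}N+2\sum_{i=1}^dv_iv_i^\top .
\]
Choose $L$ large, then $p$ small, then $N$ large, so that the first three terms sum to a matrix $\preceq D$. Choose $v_1,\dots,v_d$ so that the total equals $D$.

A transition with nonzero $\phi(s,a)$ ends at $o$ or at some $y_k$. There $V^\lambda_\theta(o)=\lambda\log2$ and $V^\lambda_\theta(y_k)=\lambda\softp(Lc_k^\top\theta/\lambda)$. Hence
\[
\frac\gamma q\E_\mu[\phi(s,a)V^\lambda_\theta(s')]
=\frac\lambda L\sum_ku_k\softp\Big(\frac{Lc_k^\top\theta}\lambda\Big)+\gamma\lambda\log2\,\Big(v_0+pL\sum_kc_k\Big),
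\]
and the last term equals $\lambda b/L$. Likewise, $\gamma\E_\mu[\phi(s,a)\phi^\pi(s')^\top]=q\sum_k\pi(1\mid y_k)u_kc_k^\top$. This proves \eqref{eq:realize} with $(\nu,\ell)=(q,L)$. Finally, multiply all features by a small $\kappa>0$ so that $\|\phi\|\le1$. The formulas remain true with $(\nu,\ell)=(\kappa^2q,\kappa L)$.\qed

\begin{lemma}\label{lem:orbit}
Given $K>0$, there are $\beta\in\R$ and $M,\delta,\rho_0>0$ such that, for all small $\epsilon>0$, the field \eqref{eq:field} has the following properties. It has an asymptotically stable periodic orbit whose basin contains $0$. The time average of $x_3$ on this orbit is negative. The field has a zero with $x_3\ge K/2$.
\end{lemma}
\begin{proof}
We use first-order averaging. Write $f(y)=y+f_0(y)$, where
\[
f_0(y)=\tfrac12\log(2\cosh y)-\log(2\cosh(y/2))=f_0(0)+y^2/8+O(y^4).
\]
The function $f_0$ is even and bounded. For $y>0$ its derivative $\frac12(\tanh y-\tanh(y/2))$ is positive. Hence $\bar f(\rho)=\langle f(\rho\cos\vartheta)\rangle$ is strictly increasing on $[0,\infty)$.

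Put $x_1+\rho_0=\rho\sin\vartheta$ and $x_2=\rho\cos\vartheta$. The equation $\dot x=\Psi(x)$ becomes
\begin{equation}\label{eq:polar}
\dot\rho=\epsilon\big(f(x_3)\cos\vartheta-\delta\rho\big),\qquad
\dot\vartheta=1-\frac\epsilon\rho f(x_3)\sin\vartheta,\qquad
\dot x_3=\beta-f(\rho\cos\vartheta)-Mx_3 .
\end{equation}
This system does not involve $\rho_0$. Let $Y_\rho(\vartheta)$ be the unique $2\pi$-periodic solution of $Y'=\beta-f(\rho\cos\vartheta)-MY$, and define the smooth function
\[
I(\rho)=\langle f(Y_\rho)\cos\vartheta\rangle .
\]

\emph{Step 1: $I$ is positive somewhere.} Let $\rho_1>0$ and $\beta=\bar f(\rho_1)$. The function
\[
W(\vartheta)=\int_0^\vartheta\big(f(\rho_1\cos u)-\beta\big)\,\mathrm du
=\rho_1\sin\vartheta+\frac{\rho_1^2}{32}\sin2\vartheta+O(\rho_1^4)
\]
is odd and periodic, so $\langle W\cos\vartheta\rangle=0$. Since $\langle\sin^2\vartheta\cos\vartheta\rangle=0$ and $\langle\sin\vartheta\sin2\vartheta\cos\vartheta\rangle=1/4$,
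\[
\langle f(-W)\cos\vartheta\rangle=\tfrac18\langle W^2\cos\vartheta\rangle+O(\rho_1^4)=\frac{\rho_1^3}{512}+O(\rho_1^4).
\]
Fix $\rho_1$ small enough for this to be positive.

Let $\hat f_k$ be the Fourier coefficients of $f(\rho_1\cos\vartheta)$. Both $Y_{\rho_1}$ and $-W$ have mean zero. For $k\ne0$ their coefficients are $-\hat f_k/(M+\mathrm ik)$ and $-\hat f_k/(\mathrm ik)$. Thus $Y_{\rho_1}\to-W$ uniformly as $M\to0$. Since also $\beta>f(0)$, we can fix $M>0$ with
\[
I(\rho_1)>0,\qquad(\beta-f(0))/M\ge K .
\]

\emph{Step 2: choice of the damping.} Because $f_0$ is bounded, as $\rho\to\infty$ we have
\[
Y_\rho=-\rho\,\frac{M\cos\vartheta+\sin\vartheta}{1+M^2}+O(1),\qquad\frac{I(\rho)}\rho\to-\frac M{2(1+M^2)}<0 .
\]
By Sard's theorem, $\rho\mapsto I(\rho)/\rho$ has a regular value $\delta\in(0,I(\rho_1)/\rho_1)$. Let $\rho_0$ be the first point to the right of $\rho_1$ where this value is taken. Then $I(\rho_0)=\delta\rho_0$ and $I'(\rho_0)<\delta$.

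\emph{Step 3: the return map.} On the half-plane $\vartheta=\pi/2$ use the coordinates $\rho$ and $v=x_3-Y_\rho(\pi/2)$. For $\epsilon=0$, the return map of \eqref{eq:polar} is $(\rho,v)\mapsto(\rho,qv)$ with $q=e^{-2\pi M}$. By smooth dependence on parameters, on any compact subset of $\{\rho>0\}$ and for small $\epsilon$, it has the form
\[
(\rho,v)\mapsto\big(\rho+\epsilon A_1(\rho,v,\epsilon),\ qv+\epsilon A_2(\rho,v,\epsilon)\big),\qquad
A_1(\rho,0,0)=2\pi\big(I(\rho)-\delta\rho\big),
\]
with $A_1,A_2$ smooth. At $(\rho_0,0,0)$, the equations $A_1=0$ and $(q-1)v+\epsilon A_2=0$ hold and have an invertible triangular Jacobian in $(\rho,v)$. The implicit function theorem gives a fixed point $P_\epsilon=(\rho_0,0)+O(\epsilon)$.

Choose $\zeta,k>0$ such that, for small $\epsilon$, $\partial_\rho A_1\le-k$ on the square $|\rho-\rho_0|\le\zeta$, $|v|\le\zeta$. Equip the plane with the norm $|\rho|+\sqrt\epsilon|v|$. On the square, the derivative of the return map has operator norm at most
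\[
\max\{1-k\epsilon+C\epsilon^{3/2},\ q+C\sqrt\epsilon\}<1 .
\]
The ball of radius $\zeta\sqrt\epsilon/2$ around $P_\epsilon$ lies in the square, so it is contracted to $P_\epsilon$. The periodic orbit through $P_\epsilon$ is therefore asymptotically stable.

The point $x=0$ lies on the half-plane and has coordinates $(\rho_0,v_0)$, where $v_0=-Y_{\rho_0}(\pi/2)$. Fix $j$ with $q^j|v_0|\le\zeta/4$. After $j$ returns the point is at $(\rho_0,q^jv_0)+O(\epsilon)$. Its distance to $P_\epsilon$ in our norm is at most $\zeta\sqrt\epsilon/4+O(\epsilon)$. So $0$ is in the basin for small $\epsilon$.

\emph{Step 4: the two limits.} As $\epsilon\to0$, the time average of $x_3$ on the orbit tends to
\[
\langle Y_{\rho_0}\rangle=\big(\bar f(\rho_1)-\bar f(\rho_0)\big)/M<0 .
\]
For $\epsilon=0$, the field has the nondegenerate zero $(-\rho_0,0,(\beta-f(0))/M)$. It persists for small $\epsilon$, with third coordinate at least $K/2$.
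\end{proof}

We now prove the theorem. Take the field of Lemma~\ref{lem:orbit}. If $d>3$, append the decoupled coordinates $\Psi_i(x)=-x_i$, which affect nothing below.

\paragraph{Proof of (i) and (ii).} Since $y=\softp(y)-\softp(-y)$, each of the four off-diagonal terms of \eqref{eq:field} has the form
\[
a\,\mathbf e_i\big(k^{-1}\softp(kx_j)-\softp(-x_j)\big),\qquad k\in\{1,2\},\quad a\in\{1,-1,\epsilon\}.
\]
Represent it by the two pairs $(u,c)=(a\mathbf e_i/k,\,k\mathbf e_j)$ and $(-a\mathbf e_i,-\mathbf e_j)$. Both have $uc^\top=a\,\mathbf e_i\mathbf e_j^\top$. Lemma~\ref{lem:realize}, with $m=8$ and $D=\operatorname{diag}(\epsilon\delta,\epsilon\delta,M)$, gives an MDP in which
\[
-\nu^{-1}G_\pi=\begin{pmatrix}-\epsilon\delta&p_1&0\\-p_2&-\epsilon\delta&\epsilon p_3\\0&-p_4&-M\end{pmatrix},\qquad p_i=p_i(\pi)\in[0,2].
\]
The characteristic polynomial of a tridiagonal matrix depends only on its diagonal and on the products of opposite off-diagonal entries. These products are nonpositive here. So the matrix has the spectrum of $-D+S$ for a real skew-symmetric $S$, and its eigenvalues have real part at most $-\min(\epsilon\delta,M)$. Hence every $G_\pi$ is stable, and Lemma~\ref{lem:posed} gives existence and uniqueness for $\lambda>0$.

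Let $\lambda\to0$ in \eqref{eq:realize} and use $k^{-1}(ky)_+-(-y)_+=y$. The unregularized mean update is then $\E_\mu[\phi r]-G_{\pi_{\mathrm u}}\theta$, where $\pi_{\mathrm u}$ is the uniform policy. This field and all the TD fields are affine with stable matrices. Each has a unique zero and satisfies \eqref{eq:ges}. The first assertion of Proposition~\ref{prop:general} gives (ii).

\paragraph{Proof of (iii).} In the variable $x=\ell\theta/\lambda$, the mean flow is $\dot x=\nu\Psi(x)$. Lemma~\ref{lem:orbit} provides the orbit $\cO$. At the state $y_k$ with $c_k=2\mathbf e_3$, the difference of the action values is $2\lambda x_3$. This proves \eqref{eq:flip}.

For the iterates we use a tracking argument in the style of \cite{benaim}. Choose $\zeta>0$ so that the compact set $\cK=\{0\}\cup\{\theta:\dist(\theta,\cO)\le2\zeta\}$ lies in the basin of $\cO$. Attraction is uniform on $\cK$, so there is $T\ge1$ with $\dist(\varphi_\tau\theta,\cO)\le\zeta$ for $\theta\in\cK$ and $\tau\ge T$.

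Take $\eta$ small and $k_0$ large. On $\Omega(0,\eta)$, the tracking error \eqref{eq:track} over flow time $T+1$, from any block boundary at which the iterate is in $\cK$, is at most $\zeta$. Each such visit to $\cK$ is therefore followed by another after a flow time in $[T,T+1]$. Time $0$ is a visit, so there are infinitely many, and the iterates are bounded. By Lemma~\ref{lem:blocks}, this event has probability at least $1-Ce^{-c\sqrt{k_0}}$. Enlarging $C$ covers small $k_0$. Also $\bar\alpha_i+\chi_i\to0$ almost surely, so tracking errors over any fixed flow time tend to zero.

Fix $\zeta'>0$. Uniform attraction and continuity of the flow over one period give $T'$ such that
\[
\dist(\varphi_\tau\theta,\cO)\le\zeta',\qquad\Big\|\frac1\tau\int_0^\tau\varphi_u\theta\,\mathrm du-\theta^\dagger\Big\|\le\zeta'
\qquad(\theta\in\cK,\ \tau\ge T').
\]
Every large $t$ is preceded by a visit at flow distance in $[T',T'+T+1]$. Hence $\limsup_t\dist(\theta_t,\cO)\le\zeta'$.

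Next, cut the time axis at visits into windows $[t,t')$ whose flow lengths lie in the same interval. Since $\omega<1$, we have $t'/t\to1$ and $\alpha_{t'}/\alpha_t\to1$. The plain average of the iterates over a window therefore differs by $o(1)$ from their step-weighted average. By tracking, the latter is within $\zeta'+o(1)$ of $\theta^\dagger$. The last incomplete window before $n$ contains $o(n)$ bounded terms. Thus $\limsup_n\|\bar\theta_n-\theta^\dagger\|\le\zeta'$, and we let $\zeta'\to0$.

\paragraph{Proof of (iv).} Let $\theta^\star$ be the solution for zero reward, and put $r=Q_{\theta^\star}-\gamma\PP V^\lambda_{\theta^\star}$. The projected equation for zero reward says exactly that $\E_\mu[\phi r]=0$. By construction $Q_{\theta^\star}$ solves the unprojected equation with reward $r$, so it equals $Q^\star_\lambda$.\qed

\section{Bounds for the Polyak--Ruppert Remainder}\label{app:remainder}
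We work in the setting of Proposition~\ref{prop:general}. We may take $n$ large, since $\dC\le1$. Put $n_1=\lceil\log^3n\rceil$ and $n_2=2n_1$. The first lemma does not use differentiability.

\begin{lemma}\label{lem:local}
Fix $\zeta\in(0,1]$. For large $n$, with probability at least $1-C/n$, we have $\sup_t\|\Delta_t\|\le n^{1/8}$ and $\sup_{t\ge n_1}\|\Delta_t\|\le\zeta$, and no reset occurs from time $n_1$ on. In particular, $X_t\to x^\star$ almost surely.
\end{lemma}
\begin{proof}
Let $(Y_t)_{t\ge u}$ follow the recursion without resets, starting from a point $y$ at a time $u\ge N$. In case (b) suppose that $\|y\|\le R_u$. We claim that for $\eta$ small and $N$ large, on $\Omega(N,\eta)$ and for all such $u,y$,
\begin{equation}\label{eq:free}
\|Y_t-x^\star\|\le C(1+\|y\|)e^{-c(\tau_t-\tau_u)/4}+\zeta/2,\qquad t\ge u,
\end{equation}
where $c$ is the constant in \eqref{eq:lyap}.

Put $U_i=U(Y_{t_i})$. At the first block boundary from time $u$ on, $U_i\le C(1+\|y\|)$. By \eqref{eq:oneblock} and \eqref{eq:lyap},
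\[
U_{i+1}\le e^{-c\bar\alpha_i}U_i+C\bar\alpha_i(\Lambda_i\bar\alpha_i+\chi_i)(1+U_i).
\]
If $\bar\alpha_i$ is small and $C(\Lambda_i\bar\alpha_i+\chi_i)\le c\zeta/24$, this yields
\[
U_{i+1}-\zeta/6\le(1-c\bar\alpha_i/4)(U_i-\zeta/6).
\]
In case (a) the condition holds for small $\eta$ and large $N$. In case (b) it holds by induction on $i$. Indeed, the recursion keeps $U_i\le C(1+R_u)$, so $\Lambda_i\bar\alpha_i\le C(1+R_{t_i})\bar\alpha_i$, which tends to zero. Inside a block, $\|Y_t-x^\star\|\le U_i+C\bar\alpha_i(1+U_i)\le2U_i+\zeta/6$. This proves \eqref{eq:free}.

Take $N=\lceil C'\log^2n\rceil$, with $C'$ so large that $\Pb(\Omega(N,\eta))\ge1-C/n$ by Lemma~\ref{lem:blocks}. Then
\[
\tau_N=O(\log^{2-2\omega}n)=o(\log n),\qquad\tau_{n_1}/\tau_{2N}\to\infty .
\]
In case (a), $1+\|X_t\|\le(1+\|X_0\|)e^{L\tau_N}$ for $t\le N$. Both bounds then follow from \eqref{eq:free} with $u=N$.

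In case (b), $\|X_t\|\le R_t$ for all $t$. By \eqref{eq:free}, the path without resets from $X_N$ is within $\zeta$ of $x^\star$ from time $2N$ on. So the first reset after $N$, if there is one, occurs at a time $u\le2N$. Applying \eqref{eq:free} with $y=0$, the subsequent path is bounded by a constant smaller than $R_N$. There is no further reset, and both bounds follow again.

Finally, $\Pb(\sup_{t\ge n_1}\|\Delta_t\|>\zeta)\to0$ for every $\zeta$, which is almost sure convergence.
\end{proof}

From now on $H(\cdot,z)$ is $C^2$. By \eqref{eq:lyap}, $h(x^\star)=0$ and $\|\varphi_\tau x-x^\star\|\le Ce^{-c\tau}\|x-x^\star\|$. Differentiating at $x^\star$ gives $\|e^{-\tau J}\|\le Ce^{-c\tau}$, so $J$ is stable. Let $\mathbb B$ be the closed unit ball around $x^\star$, and write
\[
H(x,z)=-J(x-x^\star)+\mathrm R(x)+\xi(x,z),\qquad\xi=H-h,\qquad\|\mathrm R(x)\|\le C\|x-x^\star\|^2\ \text{ on }\mathbb B .
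\]
The Poisson decomposition and the weights $\QQ_j$ below are used as in \cite{source}.

\begin{lemma}\label{lem:sums}
Let $\psi(x,z)$ be Lipschitz in $x\in\mathbb B$, with $\E_\mu\psi(x,z)=0$. Let $B_j$ be deterministic matrices and $\sigma_j$ deterministic numbers, $k\le j\le l$. Outside an event of probability $Cn^{-2}$, the following implication holds. If, for $k\le j\le l$, no reset occurs, $X_j\in\mathbb B$ and $\max_z\|\psi(X_j,z)\|\le\sigma_j$, then
\[
\Big\|\sum_{j=k}^lB_j\psi(X_j,z_j)\Big\|\le
C\Big(\log n\sum_{j=k}^l\|B_j\|^2\sigma_j^2\Big)^{1/2}
+C\Big(\|B_k\|+\|B_l\|+\sum_{j=k}^{l-1}\big(\|B_{j+1}-B_j\|+\alpha_j\|B_j\|\big)\Big).
\]
\end{lemma}
\begin{proof}
Let $g(x,\cdot)=\sum_{i\ge0}\bP^i\psi(x,\cdot)$. By \A{a:mix}, $g$ is bounded and Lipschitz on $\mathbb B$, and $\|g(x,z)\|\le C\max_{z'}\|\psi(x,z')\|$. Decompose
\[
\psi(X_j,z_j)=\big[g(X_j,z_j)-\bP g(X_j,z_{j-1})\big]+\big[\bP g(X_j,z_{j-1})-\bP g(X_j,z_j)\big].
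\]
The iterate $X_j$ is a function of $z_0,\dots,z_{j-1}$. Multiply the first bracket by the indicator that $X_j\in\mathbb B$ and $\max_z\|\psi(X_j,z)\|\le\sigma_j$. The result is a martingale difference bounded by $C\sigma_j$, and Azuma's inequality in each coordinate gives the first term.

After summation by parts, the second bracket contributes two boundary terms and
\[
\sum_{j=k}^{l-1}\big[B_{j+1}\bP g(X_{j+1},z_j)-B_j\bP g(X_j,z_j)\big].
\]
Since $\|X_{j+1}-X_j\|\le C\alpha_j$, this gives the second term.
\end{proof}

\begin{lemma}\label{lem:pr}
Let $W_n=n^{-1/2}\sum_{j=n_2}^{n-1}\QQ_j\beps^{(0)}_j$. With probability at least $1-C/n$,
\[
\big\|\sqrt n(\bar X_n-x^\star)-W_n\big\|\le C\big(n^{-1/4}+n^{1/2-\omega}\log n\big).
\]
\end{lemma}
\begin{proof}
Work on the event of Lemma~\ref{lem:local}, with $\zeta$ to be chosen, and take $c$ from \eqref{eq:gamma}.

\emph{The last iterate.} For each $t\in(n_1,n]$, apply Lemma~\ref{lem:sums} on $[n_1,t-1]$ with $\psi=\xi$, $\sigma_j=C$ and $B_j=\alpha_j\Gamma_{j+1:t-1}$. Here $\|B_{j+1}-B_j\|\le C\alpha_j^2e^{-2c(\tau_t-\tau_j)}$. By \eqref{eq:steps}, the resulting bound is $C\sqrt{\alpha_t\log n}$. A union bound over $t$ costs probability $C/n$. Unrolling the recursion from $n_1$ gives
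\[
\|\Delta_t\|\le C_1b_t+C_2\zeta\sum_{j=n_1}^{t-1}\alpha_je^{-2c(\tau_t-\tau_j)}\|\Delta_j\|,\qquad
b_t=e^{-c(\tau_t-\tau_{n_1})}+\sqrt{\alpha_t\log n}.
\]
By \eqref{eq:steps}, $\sum_{j=n_1}^{t-1}\alpha_je^{-2c(\tau_t-\tau_j)}b_j\le C_3b_t$. None of $C_1,C_2,C_3$ depends on $\zeta$. Choose $\zeta\le1/(2C_2C_3)$. Induction on $t$ then gives $\|\Delta_t\|\le2C_1b_t$. For $t\ge n_2$ we have $\tau_t-\tau_{n_1}\ge t\alpha_t/2$, so
\begin{equation}\label{eq:last}
\|\Delta_t\|\le C\sqrt{\alpha_t\log n},\qquad n_2\le t\le n .
\end{equation}

\emph{The average.} Put $\psi(x,z)=\xi(x,z)-\xi(x^\star,z)$ and note that $\xi(x^\star,\cdot)=\beps$. Unrolling from $n_2$ gives
\[
\sum_{t=1}^n\Delta_t=\sum_{t=1}^{n_2}\Delta_t+\sum_{t=n_2}^{n-1}\Gamma_{n_2:t}\Delta_{n_2}
+\sum_{j=n_2}^{n-1}\QQ_j\big(\mathrm R(X_j)+\psi(X_j,z_j)+\beps(z_j)\big).
\]
The first two sums are bounded by $n_2n^{1/8}+C/\alpha_{n_2}\le Cn^{1/4}$. For the third we use Lemma~\ref{lem:weights}. By \eqref{eq:last}, the terms with $\mathrm R$ contribute at most $Cn^{1-\omega}\log n$. Lemma~\ref{lem:sums}, with $B_j=\QQ_j$ and $\sigma_j=C\sqrt{\alpha_j\log n}$, bounds the terms with $\psi$ by $C(n^{(1-\omega)/2}\log n+n^{1-\omega})$. Finally,
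\[
\beps(z_j)-\beps^{(0)}_j=\bP g^{\beps}(z_{j-1})-\bP g^{\beps}(z_j),
\]
and summation by parts bounds the contribution of this difference by $Cn^{1-\omega}$. Dividing by $\sqrt n$ proves the lemma.
\end{proof}

\section{Gaussian Approximation of the Leading Term}\label{app:gauss}
We use two known results in $\R^k$.
\begin{itemize}
\item Bentkus \cite{bentkus}: if $S_i$ are independent and centered and $\Sigma=\sum_i\operatorname{Cov}(S_i)\succ0$, then
\[
\dC\Big(\sum_iS_i,\Sigma^{1/2}Z\Big)\le Ck^{1/4}\sum_i\E\|\Sigma^{-1/2}S_i\|^3 .
\]
\item Ball \cite{ball}: the $u$-neighborhood of the boundary of a convex set has standard Gaussian measure at most $8k^{1/4}u$.
\end{itemize}
The second result implies that, for any random vectors $X,Y$ and any $u>0$,
\begin{equation}\label{eq:perturb}
\dC(X+Y,\Sigma_B^{1/2}Z)\le\dC(X,\Sigma_B^{1/2}Z)+\Pb(\|Y\|>u)+Cu .
\end{equation}

\paragraph{Proof of Proposition~\ref{prop:general}.} Only the Gaussian bound remains. Following Bernstein's blocking method, split $[n_2,n-1]$ into alternating intervals and gaps, of lengths $\lceil\sqrt n\rceil$ and $\lceil\tmix(\log n+2)\rceil$. The last piece may be shorter. Let $S_i$ be the part of $BW_n$ coming from the $i$-th interval.

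The summands of $BW_n$ are martingale differences bounded by $Cn^{-1/2}$. The gaps contain $O(\sqrt n\log n)$ indices. By Azuma's inequality, their total contribution is at most $Cn^{-1/4}\log n$ with probability $1-C/n$. The same inequality gives $\E\|S_i\|^3\le Cn^{-3/4}$.

By \A{a:mix} and the Markov property, the conditional law of $S_{i+1}$ given $S_1,\dots,S_i$ is within $1/n$ of its unconditional law in total variation. There are $O(\sqrt n)$ intervals. So we may replace the $S_i$ by independent copies at a cost of $Cn^{-1/2}$.

The differences $\beps^{(0)}_j$ are stationary and orthogonal. By Lemma~\ref{lem:weights},
\[
\Sigma:=\sum_i\operatorname{Cov}(S_i)=\frac1n\sum_{j\text{ in the intervals}}B\QQ_j\Sigma_{\beps}\QQ_j^\top B^\top
=\Sigma_B+O\big(n^{\omega-1}+n^{-1/2}\log n\big).
\]
Bentkus' bound gives $\dC(\sum_iS_i,\Sigma^{1/2}Z)\le Cn^{-1/4}$. The relative entropy between the two Gaussian laws is $O(\|\Sigma-\Sigma_B\|^2)$, so Pinsker's inequality gives $\dC(\Sigma^{1/2}Z,\Sigma_B^{1/2}Z)\le C\|\Sigma-\Sigma_B\|$.

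Now apply \eqref{eq:perturb} to the contribution of the gaps and to the remainder of Lemma~\ref{lem:pr}. The total error is at most
\[
C\big(n^{-1/4}\log n+n^{1/2-\omega}\log n+n^{\omega-1}\big).
\]
The claim follows because $n^{-1/4}$ is the geometric mean of $n^{1/2-\omega}$ and $n^{\omega-1}$.\qed

\section{Auxiliary Lemmas}
\subsection{Block averages}\label{app:blocks}
Let $t_0=0$ and $t_{i+1}=t_i+\lceil\sqrt{t_i+k_0}\rceil$. Define
\[
\bar\alpha_i=\sum_{j=t_i}^{t_{i+1}-1}\alpha_j\le2c_0(t_i+k_0)^{1/2-\omega},\qquad
\chi_i=\sum_{z\in\cZ}\Big|\sum_{j=t_i}^{t_{i+1}-1}\frac{\alpha_j}{\bar\alpha_i}\big(\mathbf 1\{z_j=z\}-\mu(z)\big)\Big| .
\]
Let $\Omega(N,\eta)$ be the event that $\chi_i\le\eta$ for all $i$ with $t_i\ge N$.

\begin{lemma}\label{lem:blocks}
We have $\Pb(\Omega(N,\eta))\ge1-Ce^{-c\sqrt{N+k_0}}$, where $C,c$ depend only on $\eta$ and on the chain. In particular, $\chi_i\to0$ almost surely.
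\end{lemma}
\begin{proof}
In a block of length $l$, the weights $\alpha_j/\bar\alpha_i$ are decreasing and at most $2/l$. Fix $z$. With a bounded solution $g$ of the Poisson equation,
\[
\mathbf 1\{z_j=z\}-\mu(z)=[g(z_j)-\bP g(z_{j-1})]+[\bP g(z_{j-1})-\bP g(z_j)] .
\]
The weighted sum of the second brackets is $O(1/l)$ by summation by parts. That of the first brackets is a martingale with $l$ increments of size $O(1/l)$. Azuma's inequality gives $\Pb(\chi_i>\eta)\le Ce^{-cl}\le Ce^{-c\sqrt{t_i+k_0}}$. Summing over the blocks with $t_i\ge N$, and decreasing $c$, proves the lemma.
\end{proof}

\begin{lemma}\label{lem:track}
Consider the recursion without resets. Let $x=X_{t_i}$ and $\bar\alpha_i\le1$. During the $i$-th block the iterates stay within $C\bar\alpha_i(1+\|x\|)$ of $x$, and
\begin{equation}\label{eq:oneblock}
\|X_{t_{i+1}}-\varphi_{\bar\alpha_i}x\|\le C\bar\alpha_i(\Lambda_i\bar\alpha_i+\chi_i)(1+\|x\|),
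\end{equation}
where $\Lambda_i=1$ in case (a) and $\Lambda_i=1+\|x\|$ in case (b). In case (a), if $\sup_{l\ge i}\bar\alpha_l\le1$ and $0\le\tau_t-\tau_{t_i}\le T$, then
\begin{equation}\label{eq:track}
\|X_t-\varphi_{\tau_t-\tau_{t_i}}x\|\le C_T(1+\|x\|)\sup_{l\ge i}(\bar\alpha_l+\chi_l).
\end{equation}
The constant $C$ depends only on $L$, and $C_T$ only on $L$ and $T$.
\end{lemma}
\begin{proof}
Linear growth and Gr\"onwall's inequality give the first claim, for the iterates and for the flow. Freezing the argument of $H$ and of $h$ at $x$ therefore costs $C\Lambda_i\bar\alpha_i^2(1+\|x\|)$. By the definition of $\chi_i$,
\[
\Big\|\sum_{j=t_i}^{t_{i+1}-1}\alpha_jH(x,z_j)-\bar\alpha_ih(x)\Big\|\le L\bar\alpha_i\chi_i(1+\|x\|).
\]
This proves \eqref{eq:oneblock}. For \eqref{eq:track}, note that $1+\|X_j\|\le e^{LT}(1+\|x\|)$ for $t_i\le j\le t$, and that $\varphi_\tau$ is $e^{L\tau}$-Lipschitz. Sum the errors \eqref{eq:oneblock} over the complete blocks, and use the first claim for the last block.
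\end{proof}

\subsection{Step sizes and averaging weights}
We have $\log(\alpha_l/\alpha_{l+1})\le1/(l+k_0)=o(\alpha_l)$. Together with comparison of sums and integrals, this shows that for any fixed $c>0$ and $q\in[1,2]$,
\begin{equation}\label{eq:steps}
\frac{\alpha_j}{\alpha_t}\le Ce^{c(\tau_t-\tau_j)}\ \ (j\le t),\qquad
\sum_{j\le t}\alpha_j^qe^{-c(\tau_t-\tau_j)}\le C\alpha_t^{q-1},\qquad
\sum_{t\ge j}\alpha_te^{-c(\tau_t-\tau_j)}\le C .
\end{equation}
Since $J$ is stable, the Lyapunov equation provides a norm and $c>0$ for which $I-\alpha J$ has operator norm at most $1-2c\alpha$ for all small $\alpha$. The finitely many larger steps change only the constant, so
\begin{equation}\label{eq:gamma}
\|\Gamma_{j:t-1}\|\le Ce^{-2c(\tau_t-\tau_j)},\qquad j\le t .
\end{equation}

\begin{lemma}\label{lem:weights}
We have $\|\QQ_j\|\le C$, $\|\QQ_{j+1}-\QQ_j\|\le C\alpha_j$, and $\sum_{j<n}\|\QQ_j-J^{-1}\|\le Cn^\omega$.
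\end{lemma}
\begin{proof}
Summing $\Gamma_{j+1:t}-\Gamma_{j+1:t+1}=\alpha_{t+1}J\Gamma_{j+1:t}$ over $t$ gives
\[
\QQ_j-J^{-1}=\sum_{t=j}^{n-1}(\alpha_j-\alpha_{t+1})\Gamma_{j+1:t}-J^{-1}\Gamma_{j+1:n}.
\]
Using $t+1-j\le(\tau_{t+1}-\tau_j)/\alpha_t$ and \eqref{eq:steps},
\[
\alpha_j-\alpha_{t+1}\le\frac{\alpha_j(t+1-j)}{j+k_0}
\le\frac{\alpha_t}{(j+k_0)\alpha_j}\Big(\frac{\alpha_j}{\alpha_t}\Big)^2(\tau_{t+1}-\tau_j)
\le C(j+k_0)^{\omega-1}\alpha_te^{c(\tau_t-\tau_j)} .
\]
By \eqref{eq:gamma} and \eqref{eq:steps}, $\|\QQ_j-J^{-1}\|\le C(j+k_0)^{\omega-1}+Ce^{-2c(\tau_n-\tau_j)}$. This gives the first bound. It also gives the third, because $\sum_{j<n}e^{-2c(\tau_n-\tau_j)}\le C/\alpha_n$. The second bound follows from $\alpha_j/\alpha_{j+1}-1\le C\alpha_j$ and the identity
\[
\QQ_j-\QQ_{j+1}=\alpha_j(I-J\QQ_{j+1})+(\alpha_j/\alpha_{j+1}-1)\QQ_{j+1}.\qedhere
\]
\end{proof}

\end{document}
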